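# INSTANCE OPTIMALITY FROM THE NULL SPACE PROPERTY: BEYOND THE FACTOR TWO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A null space property with constant $D$ is known to yield an instance optimal decoder with constant $2D$. We find the exact factor that replaces 2 when the decoding error is measured in $\ell_p$ and the distance to the signal model in $\ell_q$. It equals $2^{|1/p-1/2|+|1/q-1/2|}$ for $1\le p<\infty$ and $1\le q\le\infty$, and it equals 1 for $p=\infty$. This factor suffices for every model and every linear feature to be decoded, and it cannot be lowered even for the recovery of sparse vectors. For $\ell_1$-$\ell_1$ sparse recovery we prove the sharp constant $2D-1$. With noisy measurements and Euclidean norms, the sharp factor is $\sqrt{3/2}$.

***Index Terms*—** Instance optimality, null space property, sharp constants, union-of-subspaces

## 1. INTRODUCTION

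Suppose that a signal $\mathbf x\in\mathbf R^d$ is observed through a matrix $\mathbf M\in\mathbf R^{m\times d}$, and that we wish to estimate a feature $\mathbf{Ax}\in\mathbf R^s$. The signal is expected to lie near a nonempty model set $\Sigma\subseteq\mathbf R^d$. A decoder $\Delta$ is *instance optimal* with constant $C$ if

$$\|\Delta(\mathbf{Mx})-\mathbf{Ax}\|_X\le C\,d(\mathbf x,\Sigma)_Y,\quad\forall\mathbf x,\tag{1}$$

where $X$ is a norm, $Y$ is a seminorm and $d(\mathbf x,\Sigma)_Y=\inf_{\mathbf z\in\Sigma}\|\mathbf x-\mathbf z\|_Y$. The matrix $\mathbf M$ has the *null space property* (NSP) with constant $D$ if

$$\|\mathbf{Ah}\|_X\le D\,d(\mathbf h,\Sigma-\Sigma)_Y,\quad\forall\mathbf h\in\operatorname{Ker}\mathbf M.\tag{2}$$

Let $C^*$ be the infimum of the constants in Eq. (1) over all decoders, and let $D^*$ be the best constant in Eq. (2).

Cohen *et al* [1] proved, for $\mathbf A=\mathbf I$ and the set $\Sigma_k$ of $k$-sparse vectors, that

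$$D^*\le C^*\le 2D^*.\tag{3}$$

The main theorem of Peleg, Gribonval and Davies [2] gives Eq. (3) for every $\mathbf A$ and every finite union of subspaces, where $\Sigma-\Sigma=\Sigma+\Sigma$. Bourrier *et al* [3] extended it, up to an arbitrarily small additive error, to arbitrary models, pseudo-norms, infinite dimension and noise. The factor 2 remains in that work. It also appears in related bounds for nonlinear measurements and worst-case recovery [4, 5, 6]. It is known to be unnecessary when $\Sigma$ is a single subspace of a Hilbert space [7].

In this work we determine how large $C^*/D^*$ can really be. Put $\theta_p=|1/p-1/2|$. For $X=\ell_p$ with $1\le p<\infty$, and $Y=\ell_q$ with $1\le q\le\infty$, we prove that

$$\sup\frac{C^*}{D^*}=2^{\theta_p+\theta_q},\tag{4}$$

where the supremum is over all dimensions and all $\mathbf M,\mathbf A,\Sigma$ with $0<D^*<\infty$. For example, the sharp factor is $\sqrt2$ for $\ell_2$-$\ell_1$ recovery and $2^{2/p-1}$ for $\ell_p$-$\ell_p$ recovery with $p\le2$. The factor 2 is needed only when $p=1$ and $q\in\{1,\infty\}$.

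Our tools come from the geometry of normed spaces. We treat the decoding of one measurement vector as the extension of a Lipschitz map to one more point. This is a question about intersecting balls, as in the work of Kirszbraun [8] and Grünbaum [9]. Interpolation bounds for averages of pairwise distances go back to Wells and Williams [10], and were applied to Jung constants by Pichugov and Ivanov [11, 12]. Coordinate and Hadamard simplices are standard extremal sets in that literature. For one-point extensions, Basso [13] proved the bound $\sqrt2$ for Hilbert domains, and Hadamard lower bounds for maps from $\ell_q$ to $\ell_1$. Here we combine the geometries of both norms in one bound, and show that the extremal configurations occur within sparse recovery.

Section 2 proves the upper bound, in a stronger form that depends on the dimension. Section 3 shows that it is sharp. Section 4 gives the worst value of $C^*$ for each NSP constant when $\Sigma=\Sigma_k$ and $Y=\ell_1$. Section 5 treats noise.

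## 2. A SHARP EQUIVALENCE BETWEEN THE NULL SPACE PROPERTY AND INSTANCE OPTIMALITY

We attach an exponent to each of the two norms. Set $\theta_X=\theta_p$ if $X$ is the $\ell_p$ or Schatten-$p$ norm. Set $\theta_Y=\theta_q$ if $\|\cdot\|_Y=\|\mathbf B\cdot\|_q$, where $\mathbf B$ is linear and $\|\cdot\|_q$ is the $\ell_q$ or Schatten-$q$ norm. This includes the seminorms defined by analysis operators. For any other norm or seminorm, take the exponent to be $1/2$. Finally, let

$$n=\dim\mathbf A(\operatorname{Ker}\mathbf M),\qquad\omega_n=\frac{2n}{n+1}<2.$$

If $n=0$, then $\mathbf{Mx}$ determines $\mathbf{Ax}$ and $C^*=D^*=0$. We therefore assume $n\ge1$.

**Theorem 1.** *Let $\mathbf M$, $\mathbf A$ and $\Sigma\neq\emptyset$ be arbitrary.*

*I. Instance optimality with constant $C$ implies the NSP with $D=C$.*

*II. The NSP with constant $D$ implies instance optimality with*

$$C=\omega_n^{\theta_X+\theta_Y}D.\tag{5}$$

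*The decoder can be chosen consistent with the measurements, that is, $\Delta=\mathbf A\Delta_0$ with $\mathbf M\Delta_0(\mathbf{Mx})=\mathbf{Mx}$.*

Part I is the known direction [1, 2, 3]. Part II gives a constant below $2D$ for every pair of norms, and has the following dimension-free consequences.

**Corollary 1.** *If $X=\ell_p$ and $Y=\ell_q$, then $C^*\le2^{\theta_p+\theta_q}D^*$. For arbitrary $Y$, we have $C^*\le\sqrt2D^*$ when $X=\ell_2$, and $C^*=D^*$ when $X=\ell_\infty$.*

The NSP compares only two signals with the same measurements. Our first step is to show that comparing more of them characterizes instance optimality with no loss in the constant. We write $X^*$ for the dual norm of $X$.

**Lemma 1.** *Let $W\subseteq\mathbf R^s$ be a subspace of dimension $\nu$ containing $\mathbf A(\operatorname{Ker}\mathbf M)$, and let $C\ge0$. The following are equivalent.*

*I. Some decoder satisfies Eq. (1) and $\Delta(\mathbf{Mx})-\mathbf{Ax}\in W$ for all $\mathbf x$.*

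*II. Whenever $\mathbf{Mx}_0=\dots=\mathbf{Mx}_\nu$ and $\phi_0,\dots,\phi_\nu\in\mathbf R^s$ satisfy $\sum_i\phi_i\perp W$,*

$$\sum_i\langle\phi_i,\mathbf A(\mathbf x_i-\mathbf x_0)\rangle\le C\sum_i\|\phi_i\|_{X^*}\,d(\mathbf x_i,\Sigma)_Y.\tag{6}$$

*Proof.* Assume I. Since $\Delta(\mathbf{Mx}_0)-\mathbf{Ax}_0\in W$, the left-hand side of Eq. (6) equals $\sum_i\langle\phi_i,\mathbf{Ax}_i-\Delta(\mathbf{Mx}_i)\rangle$. Applying Eq. (1) to each term gives II.

Assume II, and fix $\mathbf y$ in the range of $\mathbf M$. The affine space $H=\mathbf{Ax}+W$ is the same for all $\mathbf x$ with $\mathbf{Mx}=\mathbf y$. For such $\mathbf x$, let $K_{\mathbf x}$ be the closed $X$-ball with center $\mathbf{Ax}$ and radius $C\,d(\mathbf x,\Sigma)_Y$. Any point of $H$ lying in all these balls can serve as $\Delta(\mathbf y)$.

Suppose there is no such point. By Helly's theorem, compact convex subsets of a $\nu$-dimensional affine space have a common point if every $\nu+1$ or fewer of them do. Hence $H\cap K_{\mathbf x_0}\cap\dots\cap K_{\mathbf x_\nu}=\emptyset$ for some $\mathbf x_0,\dots,\mathbf x_\nu$, with repetitions allowed. The compact convex set $\prod_i(K_{\mathbf x_i}-\mathbf{Ax}_0)$ is then disjoint from the subspace $\{(\mathbf w,\dots,\mathbf w):\mathbf w\in W\}$.

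By strict separation, some functional $(\phi_0,\dots,\phi_\nu)$ vanishes on this subspace and has a positive minimum on the product. The first property says that $\sum_i\phi_i\perp W$. The minimum is the left-hand side of Eq. (6) minus its right-hand side, which contradicts II. □

The second step measures how far apart $n+1$ vectors can be on average. For a seminorm $Y$, let $\gamma_n(Y)$ be the least $\gamma\ge0$ such that

$$\frac12\sum_{i,j=0}^n\lambda_i\lambda_j\|\mathbf v_i-\mathbf v_j\|_Y^2\le\gamma^2\sum_{i=0}^n\lambda_i\|\mathbf v_i\|_Y^2\tag{7}$$

for all vectors $\mathbf v_i$ and all weights $\lambda_i\ge0$ with sum 1. The next bound is obtained by the method of [10, 12].

**Lemma 2.** *We have $\gamma_n(Y)\le\omega_n^{\theta_Y}$ and $\gamma_n(X^*)\le\omega_n^{\theta_X}$.*

*Proof.* Take any seminorm on a real or complex space, and put $r_i=\|\mathbf v_i\|$. The left-hand side of Eq. (7) is at most

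$$\begin{aligned}\frac12\sum_{i\ne j}\lambda_i\lambda_j(r_i+r_j)^2&=\sum_i\lambda_ir_i^2+\Big(\sum_i\lambda_ir_i\Big)^2-2\sum_i\lambda_i^2r_i^2\\&\le\sum_i\lambda_ir_i^2+\Big(1-\frac2{n+1}\Big)\Big(\sum_i\lambda_ir_i\Big)^2\\&\le\omega_n\sum_i\lambda_ir_i^2,\end{aligned}$$

where both inequalities use Cauchy–Schwarz. This settles the exponent $1/2$. For a Hilbert norm, the left-hand side of Eq. (7) equals $\sum_i\lambda_i\|\mathbf v_i\|^2-\|\sum_i\lambda_i\mathbf v_i\|^2$, so $\gamma_n\le1$.

Now fix the weights, discard those that vanish, and consider the linear map

$$(\mathbf v_i)_i\mapsto\big((\mathbf v_i-\mathbf v_j)/\sqrt2\big)_{i,j}$$

from the complex space $\ell_2(\lambda;\ell_q)$ to $\ell_2(\lambda\otimes\lambda;\ell_q)$. Denote its norm by $N_q$. We have shown that $N_2\le1$ and $N_1,N_\infty\le\omega_n^{1/2}$. The Riesz–Thorin theorem for mixed norms [14, Theorems 4.1.2, 5.1.1, 5.1.2] states that

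$$N_q\le N_{q_0}^{1-\tau}N_{q_1}^{\tau}\quad\text{when}\quad\frac1q=\frac{1-\tau}{q_0}+\frac\tau{q_1},\quad0\le\tau\le1.$$

The same holds with Schatten norms in place of the inner $\ell_q$ norms [15]. Take $q_0=2$ and $\tau=2\theta_q$, with $q_1=1$ if $q\le2$ and $q_1=\infty$ otherwise. This gives $N_q\le\omega_n^{\theta_q}$.

Applying this bound to the vectors $\mathbf{Bv}_i$ proves the claim for $Y$. The claim for $X^*$ follows because the conjugate exponent $p'$ satisfies $\theta_{p'}=\theta_p$. □

*Proof of Theorem 1.* For part I, let $\mathbf h\in\operatorname{Ker}\mathbf M$ and $\mathbf z,\mathbf z'\in\Sigma$. Eq. (1) gives $\Delta(\mathbf{Mz})=\mathbf{Az}$. Applied to $\mathbf z+\mathbf h$, it then gives $\|\mathbf{Ah}\|_X\le C\|\mathbf h-(\mathbf z'-\mathbf z)\|_Y$, as required.

For part II, we verify Eq. (6) with $W=\mathbf A(\operatorname{Ker}\mathbf M)$ and

$$C=\gamma_n(X^*)\,\gamma_n(Y)\,D.\tag{8}$$

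Let $\mathbf x_i$ and $\phi_i$ be as in Lemma 1, with the $\phi_i$ not all zero. Take any numbers $r_i>d(\mathbf x_i,\Sigma)_Y$, and choose $\mathbf z_i\in\Sigma$ so that $\mathbf e_i=\mathbf x_i-\mathbf z_i$ satisfies $\|\mathbf e_i\|_Y\le r_i$. Put $\mathbf a_i=\mathbf A(\mathbf x_i-\mathbf x_0)\in W$. Since $\mathbf x_i-\mathbf x_j\in\operatorname{Ker}\mathbf M$ and $\mathbf z_i-\mathbf z_j\in\Sigma-\Sigma$, the NSP gives

$$\|\mathbf a_i-\mathbf a_j\|_X\le D\|\mathbf e_i-\mathbf e_j\|_Y.\tag{9}$$

We claim that $\sum_i\langle\phi_i,\mathbf a_i\rangle\le C\sum_i\|\phi_i\|_{X^*}r_i$. By homogeneity in $(\phi_i)$, we may assume that the weights $\lambda_i=\|\phi_i\|_{X^*}/r_i$ have sum 1. Write $\phi_i=\lambda_i\psi_i$ with $\|\psi_i\|_{X^*}\le r_i$. Then

$$\begin{aligned}\sum_i\langle\phi_i,\mathbf a_i\rangle&=\frac12\sum_{i,j}\lambda_i\lambda_j\langle\psi_i-\psi_j,\mathbf a_i-\mathbf a_j\rangle\\&\le\frac D2\sum_{i,j}\lambda_i\lambda_j\|\psi_i-\psi_j\|_{X^*}\|\mathbf e_i-\mathbf e_j\|_Y\\&\le D\,\gamma_n(X^*)\gamma_n(Y)\sum_i\lambda_ir_i^2=C\sum_i\|\phi_i\|_{X^*}r_i.\end{aligned}$$

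The first equality holds because $\sum_i\lambda_i\psi_i$ is orthogonal to $\sum_j\lambda_j\mathbf a_j\in W$. The first inequality uses Eq. (9). The second uses Cauchy–Schwarz, followed by Eq. (7) for $X^*$ and for $Y$.

Letting $r_i$ decrease to $d(\mathbf x_i,\Sigma)_Y$ in the claim gives Eq. (6). Lemma 1 now provides a decoder with the constant of Eq. (8), and Lemma 2 bounds this constant by Eq. (5). The decoder is consistent because $\Delta(\mathbf{Mx})\in\mathbf A(\mathbf x+\operatorname{Ker}\mathbf M)$. □

*Proof of Corollary 1.* The first two claims follow from $\omega_n<2$. For $X=\ell_\infty$, decode each row of $\mathbf A$ separately. Each row satisfies the NSP with the same constant and has $n\le1$, and $\omega_1=1$. □

The improvement requires a change of decoder. The decoder of [1, 2] returns a point of $\{\mathbf x:\mathbf{Mx}=\mathbf y\}$ nearest to $\Sigma$, and it can lose a factor close to 2 even when Theorem 1 loses nothing. To see this, take Euclidean norms on $\mathbf R^3$ and $\mathbf A=\mathbf I$. Let $\mathbf M$ keep the first two coordinates, and let $\Sigma$ be the union of the lines spanned by $(t,1,t)$ and $(t,-1,-t)$, with $t>0$. Then $D^*=\sqrt{1+t^2}$. For $\mathbf y=(t,0)$, the nearest points are $(t,0,\pm t^3/(1+t^2))$, both at distance $t/\sqrt{1+t^2}$ from $\Sigma$. Whichever one is returned, the other forces $C\ge2D^*t^2/(1+t^2)$.

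## 3. SHARPNESS FOR SPARSE VECTORS

In this section and the next we take $\mathbf A=\mathbf I$, $\Sigma=\Sigma_k$, $X=\ell_p$ and $Y=\ell_q$. We write $\sigma_k(\mathbf x)_q=d(\mathbf x,\Sigma_k)_q$, and recall that $\Sigma_k-\Sigma_k=\Sigma_{2k}$. We show that this classical setting already contains the worst case.

**Theorem 2.** *Let $1\le p<\infty$ and $1\le q\le\infty$, and consider matrices with $0<D^*<\infty$.*

*I. The supremum of $C^*/D^*$ over $k$ and $\mathbf M$ is $2^{\theta_p+\theta_q}$. If $p\ge2$, this holds for each fixed $k\ge1$.*

*II. Suppose that $p\le2$, that $q=1$ or $q\ge2$, and that a Hadamard matrix of order $n+1$ exists. For each $k>3n$, the supremum of $C^*/D^*$ over matrices with an $n$-dimensional null space is $\omega_n^{\theta_p+\theta_q}$.*

We need many signals with equal measurements that are hard to approximate simultaneously. The difficulty is that the NSP must hold on the whole span of their differences. The next lemma reduces this requirement to a condition on pairs. It also allows for noise vectors $\mathbf f_i$, which are zero until Section 5.

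Call $\mathbf z_0,\dots,\mathbf z_n\in\Sigma_k$ *admissible* if they are linearly independent and every linear combination with at least three nonzero coefficients has more than $2k$ nonzero entries. Define

$$\operatorname{rad}_p(\mathbf z)=\inf_{\mathbf w}\max_i\|\mathbf z_i-\mathbf w\|_p.$$

We denote the canonical basis of $\mathbf R^{n+1}$ by $\delta_0,\dots,\delta_n$. For $R>2k$, let $\mathbf J_R\mathbf v=R^{-1/q}(\mathbf v,\dots,\mathbf v)$, with $R$ copies. Deleting $2k$ entries leaves at least $R-2k$ copies intact, so

$$\|\mathbf J_R\mathbf v\|_q=\|\mathbf v\|_q,\qquad\sigma_{2k}(\mathbf J_R\mathbf v)_q\ge(1-2k/R)^{1/q}\|\mathbf v\|_q.\tag{10}$$

**Lemma 3.** *Let $\mathbf z_0,\dots,\mathbf z_n$ be admissible. Suppose that the vectors $\mathbf e_i,\mathbf f_i$ and the number $L>0$ satisfy $\|\mathbf e_i\|_q+\|\mathbf f_i\|_2\le1$ and*

$$\|\mathbf z_i-\mathbf z_j\|_p<L\big(\|\mathbf e_i-\mathbf e_j\|_q+\|\mathbf f_i-\mathbf f_j\|_2\big),\quad i\ne j.\tag{11}$$

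*Then for every large $t$ there are a matrix $\mathbf M$, whose size does not depend on $t$, and vectors $\mathbf x_0,\dots,\mathbf x_n,\mathbf y$ such that*

$$\|\mathbf h\|_p\le tL\big(\sigma_{2k}(\mathbf h)_q+\|\mathbf{Mh}\|_2\big),\quad\forall\mathbf h,\tag{12}$$

$$\sigma_k(\mathbf x_i)_q+\|\mathbf y-\mathbf{Mx}_i\|_2\le1,\qquad\operatorname{rad}_p(\mathbf x)\ge t\operatorname{rad}_p(\mathbf z).\tag{13}$$

*If all $\mathbf f_i$ vanish, then $\dim\operatorname{Ker}\mathbf M=n$, $D^*\le tL$ and $C^*\ge t\operatorname{rad}_p(\mathbf z)$.*

*Proof.* Let $\mathbf Z,\mathbf E,\mathbf F$ be the matrices with columns $\mathbf z_i$, $\mathbf J_R\mathbf e_i$ and $\mathbf f_i$. By Eqs. (10) and (11), we can fix $R$ so large that

$$\|\mathbf{Zc}\|_p<L\big(\sigma_{2k}(\mathbf{Ec})_q+\|\mathbf{Fc}\|_2\big)\tag{14}$$

whenever $\mathbf c$ is a nonzero multiple of some $\delta_i-\delta_j$ with $i\ne j$. Fix a left inverse $\mathbf Z^+$ of $\mathbf Z$. Write a signal in two blocks as $\mathbf h=(t\mathbf u,\mathbf v)$, put $\mathbf c=\mathbf Z^+\mathbf u$, and define

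$$\mathbf{Mh}=\big(t(\mathbf u-\mathbf{Zc}),\ t\,\mathbf 1^T\mathbf c,\ t(\mathbf v-\mathbf{Ec}),\ \mathbf{Fc}\big).$$

Take $\mathbf x_i=(t\mathbf z_i,\mathbf J_R\mathbf e_i)$ and $\mathbf y=(0,t,0,0)$. Then $\mathbf{Mx}_i=(0,t,0,\mathbf f_i)$ and $\sigma_k(\mathbf x_i)_q\le\|\mathbf e_i\|_q$. This gives the first part of Eq. (13). The second follows by restricting to the first block.

Suppose that Eq. (12) fails at $\mathbf h_t=(t\mathbf u_t,\mathbf v_t)$ along a sequence $t\to\infty$. After rescaling and passing to a subsequence, $(\mathbf u_t,\mathbf v_t)$ converges to some $(\mathbf u,\mathbf v)\ne0$. Dividing the violated inequality by $t$ gives

$$\|\mathbf u_t\|_p+\frac{\|\mathbf v_t\|_p}t>L\Big(\max\{t\,\sigma_{2k}(\mathbf u_t)_q,\ \sigma_{2k}(\mathbf v_t)_q\}+\|\mathbf{Mh}_t\|_2\Big).\tag{15}$$

The left-hand side is bounded, so every quantity multiplied by $t$ on the right tends to zero. With $\mathbf c=\mathbf Z^+\mathbf u$, this means

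$$\mathbf u\in\Sigma_{2k},\qquad\mathbf u=\mathbf{Zc},\qquad\mathbf 1^T\mathbf c=0,\qquad\mathbf v=\mathbf{Ec}.$$

In particular $\mathbf c\ne0$. By admissibility it has at most two nonzero entries, so it is a multiple of some $\delta_i-\delta_j$. But passing to the limit in Eq. (15) also gives $\|\mathbf{Zc}\|_p\ge L(\sigma_{2k}(\mathbf{Ec})_q+\|\mathbf{Fc}\|_2)$. This contradicts Eq. (14) and proves Eq. (12).

If $\mathbf F=0$, then $\operatorname{Ker}\mathbf M=\{(t\mathbf{Zc},\mathbf{Ec}):\mathbf 1^T\mathbf c=0\}$ has dimension $n$, and Eq. (12) gives $D^*\le tL$. All the $\mathbf x_i$ then have the measurements $\mathbf y$, so Eq. (13) gives $C^*\ge t\operatorname{rad}_p(\mathbf z)$. □

To apply the lemma we need lower bounds on the radius. If $\sum_i\phi_i=0$, then $\sum_i\langle\phi_i,\mathbf z_i\rangle=\sum_i\langle\phi_i,\mathbf z_i-\mathbf w\rangle$ for every $\mathbf w$, and hence

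$$\operatorname{rad}_p(\mathbf z)\ge\frac{\sum_i\langle\phi_i,\mathbf z_i\rangle}{\sum_i\|\phi_i\|_{p'}}.\tag{16}$$

We use two configurations of unit vectors.

*The block simplex.* Let $\mathbf z_i=k^{-1/p}\mathbf 1_{B_i}$, where $B_0,\dots,B_n$ partition the coordinates into sets of size $k$. This family is admissible, and its pairwise distances are $2^{1/p}$. Eq. (16) with $\phi_i=\mathbf 1_{B_i}-\mathbf 1/(n+1)$ gives

$$\operatorname{rad}_p(\mathbf z)\ge\frac{n/(n+1)}{1+(n+1)^{-1/p}},$$

and this lower bound tends to 1 as $n\to\infty$.

*The Hadamard simplex.* Normalize a Hadamard matrix of order $n+1$ so that its first column is $\mathbf 1$, and delete that column. The rows $\mathbf g_i\in\{\pm1\}^n$ sum to zero, and any two differ in $(n+1)/2$ places. The vectors $n^{-1/p}\mathbf g_i$ therefore have pairwise distances $2\omega_n^{-1/p}$. Eq. (16) with $\phi_i=\mathbf g_i$ shows that their radius is at least 1.

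*Proof of Theorem 2.* The upper bounds are given by Theorem 1. For the lower bounds we apply Lemma 3 with $\mathbf f_i=0$.

For $p\ge2$ we may take the block simplex, with any $k$. For $p\le2$ and $k>3n$ we may take

$$\mathbf z_i=(n^{-1/p}\mathbf g_i,\ \eta\mathbf 1_{B_i}),$$

where $\eta>0$ and the $B_i$ are disjoint sets of size $k-n$. This family is admissible because $3(k-n)>2k$. Its radius is at least 1, and its pairwise distances tend to $2\omega_n^{-1/p}$ as $\eta\to0$.

Take $\mathbf e_i=\delta_i$ if $q<2$, and $\mathbf e_i=n^{-1/q}\mathbf g_i$ if $q\ge2$. Their pairwise distances are $2^{1/q}$ and $2\omega_n^{-1/q}$ respectively.

Let $\beta_z$ and $\beta_e$ be the common distances in the two families. Every $L>\beta_z/\beta_e$ satisfies Eq. (11), so

$$\sup\frac{C^*}{D^*}\ge\frac{\beta_e}{\beta_z}\operatorname{rad}_p(\mathbf z).\tag{17}$$

Let $\eta\to0$, and then let $n+1\to\infty$ through powers of two. We get $\beta_z\to2^{1/2-\theta_p}$ and $\beta_e\to2^{1/2+\theta_q}$, which proves part I.

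For part II, use the Hadamard family with $n$ fixed. As $\eta\to0$, Eq. (17) gives $\omega_n^{1/p}$ if $q=1$, and $\omega_n^{1/p-1/q}$ if $q\ge2$. In both cases this is $\omega_n^{\theta_p+\theta_q}$. □

Part I remains true if $m/d$ is required to be arbitrarily small. Fix a $2k\times d'$ matrix $\mathbf M'$, with $d'$ large, in which every $2k$ columns are independent. By compactness it has a finite NSP constant $D'$. The block diagonal matrix with blocks $\mathbf M$ and $\mathbf M'$ has $D^*\le tL+D'$ and $C^*\ge t\operatorname{rad}_p(\mathbf z)$. Letting $t\to\infty$ gives Eq. (17) again.

## 4. THE CASE $Y=\ell_1$

The matrices of Lemma 3 have large NSP constants, so one might hope for a smaller loss when $D^*$ is small. For $Y=\ell_1$, the usual choice in compressed sensing, we can give the exact answer for each value of the constant.

**Theorem 3.** *Let $Y=\ell_1$ and $D>0$, with $D>1$ if $p=1$. The supremum of $C^*$ over all $k$ and all $\mathbf M$ with $D^*\le D$ equals*

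$$\begin{cases}2D-1,&p=1,\\2^{1/2+\theta_p}D,&1<p<\infty.\end{cases}$$

*If $p\ge2$, this holds for each fixed $k\ge1$.*

*Proof.* We begin with the upper bound. For $p>1$ it is Corollary 1, so let $p=1$. We use Lemma 1 with $W=\mathbf R^d$.

Let the $\mathbf x_i$ have equal measurements. Let $S_i$ index $k$ entries of $\mathbf x_i$ of largest magnitude, and put $\mathbf z_i=(\mathbf x_i)_{S_i}$ and $r_i=\|\mathbf x_i-\mathbf z_i\|_1=\sigma_k(\mathbf x_i)_1$. With $\mathbf h=\mathbf x_i-\mathbf x_j$ and $T=S_i\cup S_j$, we claim that

$$\|\mathbf x_i-\mathbf z_j\|_1+\|\mathbf x_j-\mathbf z_i\|_1\le2\|\mathbf h_T\|_1+r_i+r_j\le(2D-1)(r_i+r_j).\tag{18}$$

The first inequality holds coordinate by coordinate. It is an equality on $S_i\cap S_j$ and outside $T$. At a coordinate of $S_i\setminus S_j$ where $\mathbf x_i$ and $\mathbf x_j$ have entries $a$ and $b$, it reads $|a|+|a-b|\le2|a-b|+|b|$. The remaining case is symmetric. For the second inequality, the NSP and $|T|\le2k$ give

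$$\|\mathbf h_T\|_1\le(D-1)\|\mathbf h_{T^c}\|_1\le(D-1)(r_i+r_j).$$

Now let $\sum_i\phi_i=0$, normalized so that the weights $\mu_i=\|\phi_i\|_\infty$ have sum 1. Then

$$\begin{aligned}\sum_i\langle\phi_i,\mathbf x_i-\mathbf x_0\rangle&=\sum_{i,j}\mu_j\langle\phi_i,\mathbf x_i-\mathbf z_j\rangle\\&\le\sum_{i,j}\mu_i\mu_j\|\mathbf x_i-\mathbf z_j\|_1\le(2D-1)\sum_i\mu_ir_i,\end{aligned}$$

where the last step symmetrizes in $i,j$ and applies Eq. (18). This is Eq. (6) with $C=2D-1$.

We turn to the lower bound. Let $(\mathbf z_i)$ now be the block simplex if $p\ge2$, and the Hadamard simplex $n^{-1/p}\mathbf g_i$ with $k\ge n$ if $p<2$. Let $\beta$ be its pairwise distance. With $q=1$ in the definition of $\mathbf J_R$, choose $\mathbf M$ such that

$$\operatorname{Ker}\mathbf M=\{(t\mathbf{Zc},\mathbf J_R\mathbf c):\mathbf 1^T\mathbf c=0\}.$$

A vector $\mathbf c$ with zero sum is $\|\mathbf c\|_1/2$ times a difference of two probability vectors, so $\|\mathbf{Zc}\|_p\le\beta\|\mathbf c\|_1/2$. Also $\|\mathbf J_R\mathbf c\|_p\le R^{1/p-1}\|\mathbf c\|_1$. Together with Eq. (10), these bounds give

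$$D^*\le\frac{t\beta/2+R^{1/p-1}}{1-2k/R}.\tag{19}$$

The signals $\mathbf x_i=(t\mathbf z_i,\mathbf J_R\delta_i)$ have equal measurements and satisfy $\sigma_k(\mathbf x_i)_1\le1$. Hence $C^*\ge\operatorname{rad}_p(\mathbf x)$.

If $p>1$, Eq. (19) gives $D^*\le D$ for any $0<t<2D/\beta$ and large $R$, while $C^*\ge t\operatorname{rad}_p(\mathbf z)$. As $n\to\infty$, $\beta$ tends to $2^{1/2-\theta_p}$ and the lower bound on the radius tends to 1. This proves the claim.

If $p=1$, then $\beta=2/\omega_n$, and Eq. (19) gives $D^*\le D$ for any $0<t<\omega_n(D-1)$ and large $R$. Let $\chi_i\in\mathbf R^{n+1}$ equal 1 at position $i$ and $-1/n$ elsewhere, and put $\phi_i=(\mathbf g_i,\chi_i,\dots,\chi_i)$. These vectors sum to zero, and they satisfy $\|\phi_i\|_\infty=1$ and $\langle\phi_i,\mathbf x_i\rangle=t+1$. Eq. (16) gives $C^*\ge t+1$, which can be made arbitrarily close to $2D-1$. □

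## 5. NOISY MEASUREMENTS

Let $V$ be a norm on $\mathbf R^m$. Bourrier *et al* [3] considered the *robust NSP*

$$\|\mathbf{Ah}\|_X\le D_1\,d(\mathbf h,\Sigma-\Sigma)_Y+D_2\|\mathbf{Mh}\|_V,\quad\forall\mathbf h.\tag{20}$$

They showed that it yields a decoder, independent of the noise level, such that

$$\|\Delta(\mathbf{Mx}+\xi)-\mathbf{Ax}\|_X\le\kappa\big(D_1\,d(\mathbf x,\Sigma)_Y+D_2\|\xi\|_V\big),\quad\forall\mathbf x,\xi,\tag{21}$$

with $\kappa=2$, up to an arbitrarily small additive error. This factor can also be reduced. In contrast with the noiseless case, some loss is unavoidable even for Euclidean norms.

**Theorem 4.** *Eq. (20) implies that some decoder satisfies Eq. (21) with $\kappa=2^{1/2+\theta_X}$. If $Y=V=\ell_2$, one can take $\kappa=2^{\theta_X}\sqrt{3/2}$.*

*The first value is optimal for $X=\ell_p$ with $p<\infty$, $Y=\ell_1$ and $V=\ell_2$. The value $\sqrt{3/2}$ is optimal for $X=Y=V=\ell_2$. Both optimality claims hold already for sparse models with $\mathbf A=\mathbf I$.*

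*Proof.* Regard $(\mathbf x,\xi)$ as the signal, with measurements $\mathbf{Mx}+\xi$, feature $\mathbf{Ax}$, model $\Sigma\times\{0\}$ and seminorm

$$\|(\mathbf x,\xi)\|_{\tilde Y}=D_1\|\mathbf x\|_Y+D_2\|\xi\|_V.$$

The null space consists of the pairs $(\mathbf h,-\mathbf{Mh})$. For this problem, Eq. (20) is the NSP with constant 1, and Eq. (21) is instance optimality with constant $\kappa$. Theorem 1 gives the first value.

By Eq. (8), the second value follows if $\gamma_n(\tilde Y)^2\le3/2$ for all $n$. Absorbing $D_1$ and $D_2$ into the vectors, we may consider the norm $\|\mathbf u\|_2+\|\mathbf v\|_2$. Let $(\mathbf u,\mathbf v)$ be a finitely supported random vector and $(\mathbf u',\mathbf v')$ an independent copy. Let $a,b,a',b'$ be the Euclidean norms of $\mathbf u,\mathbf v,\mathbf u',\mathbf v'$. Then

$$\begin{aligned}\tfrac12\mathbb E\big(\|\mathbf u-\mathbf u'\|_2+\|\mathbf v-\mathbf v'\|_2\big)^2&\le\mathbb Ea^2+\mathbb Eb^2+\mathbb E\big[(a+a')(b+b')\big]\\&=\mathbb E(a+b)^2+2\,\mathbb Ea\,\mathbb Eb\\&\le\tfrac32\,\mathbb E(a+b)^2.\end{aligned}$$

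The first inequality uses the Hilbert case of Lemma 2 for the squares and the triangle inequality for the cross term. The last uses $4\,\mathbb Ea\,\mathbb Eb\le(\mathbb Ea+\mathbb Eb)^2\le\mathbb E(a+b)^2$.

For optimality, the matrix of Lemma 3 satisfies Eq. (20) with $D_1=D_2=tL$. Apply Eq. (21) to $\mathbf x_i$ with noise $\mathbf y-\mathbf{Mx}_i$. By Eq. (13), every decoder needs

$$\kappa\ge\operatorname{rad}_p(\mathbf z)/L.\tag{22}$$

For $q=1$, the families in the proof of Theorem 2 then give $\kappa\ge2^{1/2+\theta_p}$.

For Euclidean norms, take $k=4$ and split $n+1=2r$ indices into two classes of size $r$. With disjoint sets $B_i$ of size 3, let

$$\mathbf z_i=\big(3^{-1/2}\mathbf 1_{B_i},\ \pm2^{-1/2}\big),$$

where the sign is given by the class. This family is admissible because $9>2k$. Put $(\mathbf e_i,\mathbf f_i)=(\delta_i,0)$ in the first class and $(\mathbf e_i,\mathbf f_i)=(0,\delta_i)$ in the second.

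Both $\|\mathbf z_i-\mathbf z_j\|_2$ and $\|\mathbf e_i-\mathbf e_j\|_2+\|\mathbf f_i-\mathbf f_j\|_2$ equal $\sqrt2$ within a class and 2 across classes. Thus every $L>1$ satisfies Eq. (11). If $\bar{\mathbf z}$ is the mean of the $\mathbf z_i$, then

$$\operatorname{rad}_2(\mathbf z)^2\ge\frac1{2r}\sum_i\|\mathbf z_i-\bar{\mathbf z}\|_2^2=\frac32-\frac1{2r}.$$

Letting $L\to1$ and $r\to\infty$ in Eq. (22) gives $\kappa\ge\sqrt{3/2}$. □

## 6. CONCLUSIONS

We have determined the worst-case factor between the NSP constant and the best instance optimality constant for every pair of $\ell_p$ norms. Arbitrary models and linear features lose no more than the recovery of sparse vectors does. For sparse vectors with $Y=\ell_1$ we also found the exact dependence on the NSP constant, and we obtained sharp factors with noise for the usual choices of norms. As in [1, 2, 3], the decoders are ideal ones, and no claim is made about their computational cost. We have not determined the best factor for fixed $k$ when $p<2$, nor the best factor for fixed $n$ in general.
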